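# Mean Field Equilibria of Lottery Nudge Systems: Hardness with Fixed Preferences, and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nudge system of Li et al., identical agents earn lottery coupons through costly actions, and an agent's only state is its accumulated surplus. They prove that a mean field equilibrium (MFE) exists and ask the planner to select a good one. We study whether this can be done efficiently when agents perceive probabilities correctly. The utility, lifetime, stakes, cluster size $M$ and number of prizes $K$ are fixed. The input is the menu of costs and coupons, together with the surplus distribution of entrants. For inverse polynomial $\varepsilon$, we prove that finding an $\varepsilon$-MFE is PPAD-hard and that selecting a nearly best one is NP-hard. This holds when $M=2$, when $2\le K\le M-2$, and for a fair single prize when $M\ge6$ and the survival probability is at least $0.9$. We complement these bounds with a polynomial-time approximation scheme for both tasks. The hard menus have exponentially spread coupons, and we show that polynomial spread permits a quasi-polynomial algorithm.

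## 1. Introduction

An electricity provider that wants households to shift consumption away from the afternoon peak can pay them in lottery coupons. Li et al. [2015] model such a *nudge system* as a mean field game. They prove that an equilibrium exists and describe the planner's task as choosing a good one. In their study, with six actions and clusters of fifty homes, best response iteration typically settles within twenty rounds.

One might expect a general efficiency theorem. The agents are identical, the state is one number, and all interaction passes through a proportional lottery. We show that these systems can nevertheless simulate arbitrary circuits.

### 1.1 Surplus as a Circuit Board

The value of a win depends on how crowded the actions are that an agent will use later. Call the integer part of the surplus its *row* and the fractional part its *column*. With integer stakes, an agent moves only within its column. However, it shares actions with agents of similar surplus, who lie along its row. The line of surpluses therefore behaves like a two-dimensional board, on which the menu can draw wires.

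### 1.2 Main Results

All results concern undistorted probabilities, with the menu and the entry distribution as input. The first three assume one of conditions (A)–(C) in Section 2.1. These conditions include the lottery, utility and lifetime of the electricity study.

(1) Finding an $\varepsilon$-MFE is PPAD-hard for inverse polynomial $\varepsilon$, even if only its action distribution is requested.

(2) Approximating the planner's savings at the best equilibrium is NP-hard at inverse polynomial accuracy.

(3) A system with $A$ actions can have $2^{\Omega(\sqrt A)}$ equilibria. There are also systems in which every equilibrium policy randomizes, a possibility that Li et al. raise without an example.

(4) For all fixed parameters, an $\varepsilon$-MFE with savings at least those of the best MFE, less $\varepsilon$, can be found in time $A^{O(1/\varepsilon)}$ times a polynomial in the input length. If the largest coupon ratio and $1/\varepsilon$ are polynomially bounded, quasi-polynomial time suffices.

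Thus, under (A)–(C), the existence theorem can be improved to a polynomial-time approximation scheme, but not to a fully polynomial one unless PPAD $\subseteq$ FP.

### 1.3 Related Work

Yardim et al. [2024] prove PPAD-completeness for general stationary mean field games, whose rewards and transition rules are supplied as arithmetic expressions in the population distribution. Here the utility and the lottery rule are fixed in advance. Light [2025] gives algorithms for games with low-dimensional interaction. Our state is one-dimensional, but the dimension of the interaction grows with the menu.

The closest work on contests is that of Bichler et al. [2026]. For one-shot discrete Tullock contests, they give an approximation scheme and prove PPAD-hardness using an unbounded number of heterogeneous contestants. They also show that identical contestants admit a fully polynomial scheme and that two contestants admit an exact algorithm. Our results show that, once surplus carries over between rounds, the mean field problem is hard even for identical agents who meet in pairs. Like their reduction, ours starts from Pure-Circuit [Deligkas et al. 2022], keeps the encoding actions rare, and stores values in the division of prescribed masses. Our gates communicate through continuation values, which have no counterpart in a one-shot contest.

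NP-hardness of equilibrium selection in general games goes back to Gilboa and Zemel [1989]. Our algorithm combines known tools: cumulative rounding [Goldberg et al. 2013], moment matching [Daskalakis and Papadimitriou 2015], sparse approximation of Laplace transforms [Bichler et al. 2026], and linear programming over state-action frequencies.

### 1.4 Organization

Section 2 gives the model. Sections 3 and 4 analyze the lottery and the value function. Section 5 states the theorems and constructs the hard instances, and Section 6 describes their best responses. Section 7 concludes. The proofs are in the Appendix.

## 2. Mean Field Model

**Fixed parameters:** We fix integers $1\le K<M$, coprime positive integers $w,l$, and rationals $\beta,\gamma\in(0,1)$ and $\varphi\ge1$. Positive constants $c,C$ depend on these parameters and may change from line to line.

**Actions:** The input lists rational costs $0=\theta_1<\dots<\theta_A$ and coupons $0<r_1<\dots<r_A$ in binary.

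**Lottery:** Each of $M$ agents draws an exponential clock whose rate is its number of coupons. The $K$ earliest clocks win. We write $p_a=p_{\rho,a}$ for the winning probability of action $a$ against opponents drawn independently from $\rho$.

**States and regeneration:** A win raises the surplus by $w$, and a loss lowers it by $l$. With probability $1-\beta$ the agent is replaced by an entrant with surplus law $\Psi$. This law is rational, finitely supported, and part of the input.

**Utility:** We use $u(x)=x^\gamma$ for $x\ge0$ and $u(x)=-\varphi(-x)^\gamma$ for $x<0$.

**Best response policy:** The value function satisfies
$$
V(x)=u(x)+\beta V(x-l)+\max_a\{p_aD(x)-\theta_a\},\qquad D(x)=\beta[V(x+w)-V(x-l)].\tag{1}
$$
Since $u$ has bounded increments, contraction gives a unique solution with $V-u/(1-\beta)$ bounded. The regret $\mathrm{Reg}(x,a)$ is the amount by which $a$ falls short of the maximum.

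**Stationary distribution:** Given $\rho$, a randomized policy has a unique stationary state-action law $\mu$. Its action marginal is denoted by $\mu_{\mathcal A}$, and its state marginal $\zeta$ satisfies
$$
\zeta(x)=(1-\beta)\Psi(x)+\beta\sum_a\big[p_a\mu(x-w,a)+(1-p_a)\mu(x+l,a)\big].\tag{2}
$$

**Mean field equilibrium:** We call $\rho$ an *$\varepsilon$-MFE* if some policy gives
$$
\|\rho-\mu_{\mathcal A}\|_1\le\varepsilon,\qquad \sum_{x,a}\mu(x,a)\,\mathrm{Reg}(x,a)\le\varepsilon.
$$
The last sum is $1-\beta$ times an entrant's expected lifetime loss. For $\varepsilon=0$ we recover the action distributions of exact equilibria. If action $a$ saves the planner $\pi_a\in[0,1]$, the *savings* of $\rho$ are $\sum_a\pi_a\rho_a$.

### 2.1 Discussion

This is the model of Li et al. with probability weighting parameter $\xi=1$. Our lower bounds assume one of the following.

- **(A)** $M=2$ and $K=1$.
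- **(B)** $2\le K\le M-2$.
- **(C)** $K=1$, $(w,l)=(M-1,1)$, $M\ge6$ and $\beta\ge0.9$.

The stakes in (C) are fair at winning probability $1/M$. The electricity study has $M=50$, $K=1$, $\beta=0.92$ and, in units of thirty cents, $(w,l)=(49,1)$.

## 3. Lottery Scheme

Let $W(q)=\mathbb P(\mathrm{Bin}(M-1,1-q)\le K-1)$. Then
$$
W'(q)=(M-1)\binom{M-2}{K-1}q^{M-1-K}(1-q)^{K-1}.
$$
Conditioning on the agent's own clock gives, for $U$ uniform on $[0,1]$,
$$
p_a=\mathbb E\,W\Big(\sum_b\rho_bU^{r_b/r_a}\Big).\tag{3}
$$

A *tier* is a set of one or two consecutive actions whose coupons are separated from all others by a factor of at least $1/\varepsilon$. A tier with two actions, denoted $-$ and $+$, has *tilt* $s$ if $r_+/(r_++r_-)=\frac12+s$. A single action has tilt zero.

**Lemma 3.1.** *Consider a tier with mass $m$ and tilt $s\le1/4$. Let $B$ be the mass below it and $z$ the fraction of its mass on $+$. For $a$ in the tier,*
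$$
p_a=W(B)+W'(B)m\big[\tfrac12+s(\mathbf 1_{a=+}-z)\big]+O(m^2+\varepsilon).\tag{4}
$$
*If the tier has two actions, then*
$$
p_+-p_-=W'(B)ms+W''(B)m^2s\Big[\frac4{9-6s}-\frac{16sz}{27-12s^2}\Big]+O(m^3+\varepsilon).\tag{5}
$$

**Lemma 3.2.** *Suppose $\{1\}$ and $\{A\}$ are tiers. For each $m>0$ there is $c(m)>0$ such that:*

1. *If $a>1$ and $\rho_1\ge m$, then $p_a-p_1\ge c(m)-O(\varepsilon)$.*
2. *If $a<A$ and $\sum_{b\ge a}\rho_b\ge m$, then $p_A-p_a\ge c(m)-O(\varepsilon)$.*

## 4. Optimal Value Function

Fix $q\in(0,1)$ and put $p=W(q)$. Let $S_t$ be the walk from zero that steps by $w$ with probability $p$ and by $-l$ otherwise. Define
$$
G(k)=\sum_{t\ge0}\beta^t\,\mathbb P(S_t=k),\qquad \kappa(k)=\beta[G(k-w)-G(k+l)],
$$
$$
D_0(x)=\beta\sum_kG(k)\,[u(x+k+w)-u(x+k-l)].
$$
Both kernels vanish off the integers, and $\sum_k\kappa(k)=0$.

**Lemma 4.1.** *There are positive constants $a_\pm,c_\pm,c'_\pm$ such that, as the integer $k\to\pm\infty$,*
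$$
G(k)\sim c_\pm e^{-a_\pm|k|},\qquad \kappa(k)\sim\pm c'_\pm e^{-a_\pm|k|}.
$$

**Lemma 4.2.** *Uniformly over menus and beliefs, $0<D\le C$. Both $D(x)$ and $D_0(x)$ are asymptotic to $\beta(w+l)\gamma x^{\gamma-1}/(1-\beta)$ as $x\to\infty$, again uniformly. Changing each $p_a$ by at most $t$ changes $V$ uniformly by $O(t)$.*

### 4.1 Stationary Distributions

The same kernel transmits changes in value and changes in mass.

**Lemma 4.3.** *Put $h(y)=\max_a\{(p_a-p)D(y)-\theta_a\}$ and $f(y)=\sum_a\mu(y,a)(p_a-p)$. Then*
$$
D(x)=D_0(x)+\sum_y\kappa(y-x)h(y),\tag{6}
$$
$$
\zeta(x)=(1-\beta)\sum_yG(x-y)\Psi(y)+\sum_y\kappa(x-y)f(y).\tag{7}
$$

### 4.2 Critical Blocks

When agents switch actions within a tier, they change their own incentive to switch. This feedback can overwhelm a weak signal from another tier. We need a group of states for which it cancels.

Put $\lambda=16W''(q)/(27W'(q)^2)$. A *critical block* consists of $q\in(0,1)$, an integer $d\ge1$ and a positive vector $v\in\mathbb R^d$ such that $\kappa(k)<0$ for integers $0<|k|<d$, and
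$$
\lambda v_j+\sum_{k=1}^d\kappa(k-j)v_k=0\qquad(1\le j\le d).\tag{8}
$$

**Lemma 4.4.** *Under (A), (B) or (C), there is a critical block whose $q$ and $v$ can be computed to accuracy $t$ in time polynomial in $1/t$.*

## 5. Mean Field Equilibrium

**Theorem 5.1.** *Fix parameters satisfying (A), (B) or (C) in the model of Section 2. Let $1/\varepsilon$ be given in unary.*

1. *Finding an $\varepsilon$-MFE is PPAD-hard.*
2. *Given nondecreasing savings $\pi_a\in\{0,1\}$ and a rational $S$, it is NP-hard to distinguish the case that some MFE saves at least $S$ from the case that every $\varepsilon$-MFE saves less than $S-\varepsilon$.*
3. *For infinitely many $A$, some instance has $2^{\Omega(\sqrt A)}$ equilibria. Some instance has no MFE with a deterministic policy.*

**Theorem 5.2.** *Fix any parameters in the model of Section 2, and let $0<\varepsilon<1/2$. One can compute an $\varepsilon$-MFE whose savings are at least those of every exact MFE, less $\varepsilon$. Up to a polynomial in the input length, the running time is*
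$$
\min\Big\{A^{O(1/\varepsilon)},\ (A/\varepsilon)^{O(\log(2r_A/r_1)\log(1/\varepsilon))}\Big\}.
$$

### 5.1 Simulation of Circuits

A *circuit* has $n$ gates, each of the form $\mathrm{COPY}(j)$ or $\mathrm{NAND}(j,k)$. Cycles and repeated inputs are allowed. A *solution* assigns $0$, $1$ or $\bot$ to each gate, subject to these rules:

- A COPY gate with Boolean input equals that input.
- A NAND gate is $1$ if either input is $0$, and is $0$ if both are $1$.
- Among COPY gates with a common input, at most one is $\bot$.

Deligkas et al. [2022, Corollary 2.2] prove PPAD-hardness for circuits of these NAND gates and PURIFY gates. A PURIFY gate has two outputs, at least one of them Boolean, and both equal the input when it is Boolean. Two COPY gates implement it, so finding a solution in our sense is PPAD-hard.

**Theorem 5.3.** *Assume (A), (B) or (C). From a circuit one can construct, in polynomial time, a nudge system, an inverse polynomial $\varepsilon$, and a polynomial-time decoding of action distributions. Every $\varepsilon$-MFE decodes to a solution, and every Boolean solution is the decoding of an exact MFE.*

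### 5.2 The Construction

Fix a critical block from Lemma 4.4, and write $W'=W'(q)$.

**Scales:** Pad the circuit with self-copying gates so that $n$ is large. Set
$$
H=\lceil C_1\log n\rceil,\quad R=C_2H,\quad X=\Gamma n^2,\quad L=n(2n+1),
$$
$$
\delta=n^{-C_3},\quad\eta=\delta^5,\quad\varepsilon=\eta^4,\quad\bar D=D_0(X).
$$
The integers $\Gamma,C_1,C_2$ are large constants, and the integer $C_3$ is chosen last. We write $\tilde O(t)$ for a quantity of absolute value at most $n^Ct$. Exponents in such bounds, and in lower bounds $n^{-C}$, never depend on $C_3$. In particular, $\tilde O(\delta)=o(1)$.

**Graph:** Gate $j$ has a *track* of vertices $(j,t)$, with *level* $t\in\{0,2,\dots,2n\}\cup\{2j-1\}$. Its *root* is $(j,2j-1)$. Join consecutive vertices of each track by edges directed away from the root.

If gate $i$ has first input $j$, add an edge from $(j,2i)$ to the root of $i$. If it has second input $k$, add one from $(k,2i-2)$. Every vertex has at most three outgoing edges. Give them distinct thresholds $\tau_e\in\{1/4,1/2,3/4\}$.

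**Sites and cells:** Row $k\in\mathbb Z$ and column $j\in\{0,\dots,L-1\}$ represent surplus $X+k+j/L$. "Above" means in a larger row.

- Vertex $(j,t)$ occupies column $(2n+1)(j-1)+t$. It has $d$ *sites*, in rows $tR+1,\dots,tR+d$. Each is a *cell* by itself.
- An edge $e$ with target at level $t$ has one site, its *relay*. This lies in the source's column and in row $tR+\varsigma_eH$. The sign $\varsigma_e=\pm1$ places it on the side of the target facing the source. For edges into NAND roots, use the opposite side.
- The cell of a relay is the segment of its row from the source's column to the target's column.

These cells are disjoint. Near an even level, each relay cell stays in its own track's columns. Near an odd level, there is at most one per row. The layout also has the following property.

> **(P)** The only sites in a vertex's column are its own and its outgoing relays. Those relays are at distance between $R/2$ and $3R$ from it. Except for its incoming relay cells, every relay cell meeting this column does so at distance at least $R/2$ from the vertex.

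The *window* is $[X/2,2X]\cap L^{-1}\mathbb Z$. Make each maximal uncovered interval of the window another cell. Number all cells $g=1,2,\dots$ by decreasing surplus. A site $x_i$ shares its index with its cell.

**Entrants:** Let $N=O(n^2)$ be the number of sites. The law $\Psi$ puts mass $\eta$ at each site, $q$ at $\Gamma X$, and $1-q-N\eta$ at $X/\Gamma$. Define
$$
\zeta_0(x)=(1-\beta)\sum_iG(x-x_i),\qquad m_g=\sum_{x\in\text{cell }g}\zeta_0(x),\qquad Q_g=\sum_{g'<g}m_{g'}+\frac{m_g}2.
$$
At a site, $1-\beta\le\zeta_0(x_i)\le1$. Every other state of a relay cell is at least $H-d$ rows from all sites in its column. Hence, for large $C_1$,
$$
m_i=\zeta_0(x_i)+O(Le^{-cH})=\zeta_0(x_i)+o(1).\tag{9}
$$

**Coupons:** In increasing order, the tiers are a single bottom action, one *middle* tier for each cell, and a single top action. A cell without a site gets one action. The cell of site $i$ gets two, with tilt $\alpha_i/m_i$, where
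$$
\alpha_i=\begin{cases}\delta v_k\bar D/D_0(x_i)&\text{at the $k$th site of a vertex},\\[2pt] \delta^2/|\kappa(\varsigma_eH)|&\text{at the relay of }e.\end{cases}
$$

**Costs:** Put $\Lambda=\Gamma^{(1-\gamma)/2}$. The bottom action costs $0$, and the top action costs $\Lambda\bar D$. Let $D_g^*$ be the value of $D_0$ halfway between the adjacent endpoints of cells $g$ and $g+1$. Set
$$
\Theta_1=0,\qquad\Theta_{g+1}=\Theta_g+D_g^*(Q_{g+1}-Q_g).
$$
The lowest action of middle tier $g$ costs $\bar D/\Lambda+\eta W'\Theta_g$. At site $i$, action $+$ costs an additional
$$
\eta W'\alpha_iD_0(x_i)(1+\eta b_i).
$$
Lemma 6.2 specifies the offsets $b_i=\tilde O(1)$. Costs increase with coupons, since $Q_{g+1}-Q_g\ge(1-\beta)/2$ and $\alpha_i=\tilde O(\delta)$.

**Decoding:** Let $z_i$ be the fraction of tier $i$'s $\rho$-mass on $+$. A gate is decoded as $1$ if all sites of its root have $z_i\ge7/8$, as $0$ if all have $z_i\le1/8$, and as $\bot$ otherwise.

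## 6. Characteristics of the Best Response Policy

Assign tier $g$ to cell $g$. Assign the bottom action to the *rich zone* $[\Gamma X/2,2\Gamma X]$, and the top action to the *poor zone* $[X/(2\Gamma),2X/\Gamma]$. A state-action pair is *misplaced* if it violates one of these assignments.

Let $\mu$ be the stationary law of a policy under $\rho$. Call $(\rho,\mu)$ *admissible* if $\|\rho-\mu_{\mathcal A}\|_1\le\varepsilon$ and misplaced pairs contribute at most $\varepsilon$ to the mean regret. Every $\varepsilon$-MFE gives an admissible pair.

**Lemma 6.1.** *For every admissible pair:*

1. *All best actions in cell $g$ lie in tier $g$, and the misplaced mass is $\tilde O(\eta^3)$.*
2. *The bottom action has $\rho$-mass $q+\tilde O(\varepsilon)$, and tier $g$ has $\rho$-mass $\eta m_g+\tilde O(\eta^2)$.*
3. *On the window, $D=D_0+\tilde O(\eta)$ and $\zeta=\eta\zeta_0+\tilde O(\eta^2)$.*

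It remains to understand the choices within tiers. Define the scaled advantage of $+$ at site $i$ by
$$
F_i=\frac{(p_+-p_-)D(x_i)-(\theta_+-\theta_-)}{\eta^2W'^2\alpha_i\bar D}.
$$
The *signal* on edge $e$ is $\chi_e=z_e$ if $\varsigma_e=-1$, and $\chi_e=1-z_e$ otherwise.

**Lemma 6.2.** *The offsets $b_i=\tilde O(1)$ can be chosen so that every admissible pair satisfies the following. At a relay,*
$$
F_e=\mp J_e\big(\bar z_e-\tau_e+o(1)\big),\qquad J_e\ge\delta n^{-C}.\tag{10}
$$
*Here $\bar z_e$ is a weighted average over the source's sites, and the minus sign applies when the source is above the relay. At the $k$th site of a vertex,*
$$
F_k=\delta\sum_{j\ne k}|\kappa(j-k)|v_j(z_j-z_k)+\delta^2\Big(\sum_{e\text{ incoming}}\omega_{ek}\chi_e-\frac\omega2+o(1)\Big).\tag{11}
$$
*Here $j$ ranges over that vertex's sites, and $\omega\le\omega_{ek}\le C$ for a constant $\omega>0$.*

Thus a relay compares its source with a threshold. The sites of a vertex imitate one another and compute the OR of their incoming signals.

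## 7. Conclusion

Under (A)–(C), a menu and an entry distribution suffice to make the nudge system simulate circuits. Its equilibria can be approximated in polynomial time at any fixed accuracy, but not at inverse polynomial accuracy unless PPAD $\subseteq$ FP. All but an exponentially small mass of agents in our instances have positive surplus, so the hardness comes from the concave part of the utility.

We have not settled the case of a fixed weighting parameter $\xi<1$, the case in which all entrants have zero surplus, or hardness outside (A)–(C).

## APPENDIX

## A. Properties of the Lottery and the Value Function

**Proof of Lemma 3.1.** In (3), replace $U^{r_b/r_a}$ by $1$ below the tier and by $0$ above it. This changes $p_a$ by $O(\varepsilon)$, because $W$ is Lipschitz and $\mathbb EU^t=1/(1+t)$. The argument of $W$ becomes $B+mY_a$. For a single action, $Y_a=U$. Otherwise, with $k=(1+2s)/(1-2s)$,
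$$
Y_-=(1-z)U+zU^k,\qquad Y_+=(1-z)U^{1/k}+zU.
$$
Integration gives $\mathbb EY_-=\frac12-sz$ and $\mathbb EY_+=\frac12+s(1-z)$. It also gives
$$
\mathbb EY_+^2-\mathbb EY_-^2=(1-z)^2t_1+z(1-z)(t_1+t_2)+z^2t_2=(1-z)t_1+zt_2,
$$
where
$$
t_1=\frac k{k+2}-\frac13=\frac{8s}{9-6s},\qquad t_2=\frac13-\frac1{2k+1}=\frac{8s}{9+6s}.
$$
Taylor expansion at $B$ proves (4) and (5). ∎

**Proof of Lemma 3.2.** Make the same replacements for coupon ratios between the extreme action and the other actions. In both cases, the two arguments of $W$ then differ by at least $m\min(U,1-U)$. The claims follow because $W$ is continuous and strictly increasing on $[0,1]$. ∎

**Proof of Lemma 4.1.** The function $\beta(pz^w+(1-p)z^{-l})$ is strictly convex in $\log z$. It equals one at two simple positive roots $z_-<1<z_+$. On the annulus between them,
$$
\sum_kG(k)z^k=\frac1{1-\beta(pz^w+(1-p)z^{-l})}.
$$
By the triangle inequality, a pole on either boundary circle must have $z^w$ and $z^l$ positive. Coprimality then forces $z>0$. Partial fractions give $G(k)\sim c_\pm z_\pm^{-k}$, with $c_\pm>0$ because $G\ge0$. Finally, $\kappa(k)/G(k)\to\beta(z_\pm^w-z_\pm^{-l})$, which has the stated sign. ∎

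**Proof of Lemma 4.2.** Winning probabilities do not depend on surplus, so agents starting at $x+w$ and $x-l$ can copy each other's strategies. Thus $D(x)/\beta$ lies between the infimum and supremum, over controlled walks $S'$, of
$$
\mathbb E\sum_{t\ge0}\beta^t[u(x+w+S'_t)-u(x-l+S'_t)].
$$
The quantity $D_0(x)/\beta$ has the same form. The bracket is positive and uniformly bounded. For $t\le\sqrt x$ it equals $(1+o(1))(w+l)\gamma x^{\gamma-1}$, and later terms contribute $O(\beta^{\sqrt x})$. This proves the bounds and asymptotics.

Changing the probabilities by $t$ changes the Bellman operator at $V$ by at most $t\sup D$. Contraction proves the last claim. ∎

**Proof of Lemma 4.3.** Equations (1) and (2) can be written as
$$
V(x)=u(x)+h(x)+\beta[pV(x+w)+(1-p)V(x-l)],
$$
$$
\zeta(x)=(1-\beta)\Psi(x)+\beta[f(x-w)-f(x+l)]+\beta[p\zeta(x-w)+(1-p)\zeta(x+l)].
$$
Iterating the first gives $V(x)=\sum_kG(k)(u+h)(x+k)$, and hence (6). Iterating the second gives (7). ∎

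**Proof of Lemma 4.4.** A path of $t$ steps ending at $k$ has $j=(k+tl)/(w+l)$ wins. The binomial formula gives
$$
\kappa(k)=\sum_{t\ge1}\beta^t\,\mathbb P(S_t=k)\,\frac{j/t-p}{p(1-p)}.\tag{12}
$$

In case (A), $\lambda=0$, and (12) shows that $\kappa(0)$ changes sign at $p=l/(w+l)$. Take $d=1$.

In case (B),
$$
\frac{W''(q)}{W'(q)^2}=\frac1{W'(q)}\Big(\frac{M-1-K}q-\frac{K-1}{1-q}\Big).
$$
This tends to $+\infty$ at $0$ and to $-\infty$ at $1$. Since $\kappa(0)$ is bounded and continuous, $\lambda+\kappa(0)$ has a zero. Again take $d=1$.

In case (C), take $d=M-2=w-1$ and $T=(-\kappa(k-j))_{j,k\le d}$. Here $\lambda=16d/(27(d+1)p)$. A path with $j\ge1$ wins ending at or below $w-2$ has at least $(j-1)w+2\ge2j$ losses. By (12), all entries of $T$ are therefore positive for $5/6\le p<1$.

At $p=5/6$, the terms $t=1$ and $t=3$ give $-\kappa(-1)\ge\beta$ and $-\kappa(w-2)\ge\beta^3/4$. The cycle $1\to d\to d-1\to\dots\to1$ bounds the spectral radius:
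$$
\operatorname{rad}(T)^d\ge\frac{\beta^{d+2}}4>\frac12\Big(\frac{32}{45}\Big)^d\ge\lambda^d.
$$
The strict inequality uses $d\ge4$, $\beta\ge0.9$ and $0.81(81/64)^4>2$.

At $p=1$, only the first subdiagonal of $T$ is nonzero, so $\operatorname{rad}(T)=0<\lambda$. By continuity, $\operatorname{rad}(T)=\lambda$ for some $p\in(5/6,1)$. A positive Perron eigenvector satisfies (8).

In all three cases, the determinant of system (8) is analytic in $q$ and not identically zero. For (C), this follows from $\lambda\to\infty$ as $q\to0$. Our root therefore has finite order. Minimizing the absolute determinant over a grid of mesh $t^C$ in a fixed isolating interval locates it to accuracy $t$. The series needed to evaluate the determinant converge geometrically. Finally, the null space is one-dimensional. With $v_1=1$, its coordinates are ratios of cofactors, which are Lipschitz near the root. ∎

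## B. Characteristics of the Best Response Policy

**Proof of Lemma 6.1.** Lifetimes are geometric, steps are bounded, and all sites lie within $O(n\log n)$ of $X$. The window and the two zones therefore carry their entry masses up to $e^{-cn^2}$. We absorb such terms into the stated errors. Note that $\bar D\ge cn^{-2}$.

*Step 1: the extreme actions.* Lemma 4.2 gives
$$
D\le3\bar D/\Lambda^2\ \text{ on the rich zone},\qquad D\ge\Lambda^2\bar D/3\ \text{ on the poor zone},
$$
and $\bar D/5\le D\le5\bar D$ on $[X/4,4X]$. Middle actions cost $\bar D/\Lambda+\tilde O(\eta)$.

For large $\Gamma$, every misplaced action in the rich zone has regret at least $c\bar D$. Their mass is thus $\tilde O(\varepsilon)$, and the bottom action has mass at least $q/2$. On $[X/4,4X]$, every middle action now beats the bottom action by $c\bar D$, by Lemma 3.2. It also beats the top action by $c\bar D$, because of the top cost.

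Call $a<A$ *crowded* if $\sum_{b\ge a}\rho_b\ge(1-q)/4$. By Lemma 3.2, crowded actions have regret at least $c\bar D$ in the poor zone. Suppose some $a<A$ is not crowded, and take the lowest. All but $\tilde O(\varepsilon)$ of the poor mass then uses actions at least $a$, contradicting that $a$ is not crowded. So all $a<A$ are crowded, and the misplaced poor mass is $\tilde O(\varepsilon)$.

Consequently the bottom mass is $q+\tilde O(\varepsilon)$, and the total middle mass is $N\eta+\tilde O(\varepsilon)$. Up to mass $\tilde O(\varepsilon)$, the users of middle actions are exactly the agents in the window.

*Step 2: values and masses.* By (4), middle actions have $p_a=p+\tilde O(\eta)$. On $[X/4,4X]$ we therefore have
$$
h=-\bar D/\Lambda+\tilde O(\eta),\qquad f=\tilde O(\eta^2).
$$
Both functions are bounded everywhere. Since $\kappa$ sums to zero and decays exponentially, (6) and (7) give claim 3.

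*Step 3: the middle tiers.* Let $\eta\tilde m_g$ be the $\rho$-mass of tier $g$. Define $\tilde Q$ from $\tilde m$ as $Q$ was defined from $m$, and put $\nu_g=\tilde Q_g-Q_g$. For $x$ in the window and $a$ in tier $g$, (4) gives
$$
(p_a-p)D(x)-\theta_a+\bar D/\Lambda=\eta W'[\tilde Q_gD_0(x)-\Theta_g]+\tilde O(\eta\delta).
$$

On $[X/2,2X]$, the function $D_0$ drops by at least $n^{-C}$ over any distance of at least $1/(2L)$. Indeed, its terms with $|k|\le X/4$ are decreasing by concavity. The term $k=0$ drops by at least $cX^{\gamma-2}/L$, and the terms with $|k|>X/4$ are exponentially small.

The increments of $g\mapsto Q_gD_0(x)-\Theta_g$ are $(Q_{g+1}-Q_g)(D_0(x)-D_g^*)$. This function is therefore maximized at the cell $g(x)$ containing $x$, with margin $n^{-C}$. For $a$ in tier $g\ne g(x)$, we obtain
$$
\frac{\mathrm{Reg}(x,a)}{\eta W'D_0(x)}\ge n^{-C}+\nu_{g(x)}-\nu_g-\tilde O(\delta).\tag{13}
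$$

Multiply by $\mu(x,a)/\eta$ and sum over these pairs. Correctly placed pairs would contribute zero to the $\nu$ terms. By Steps 1 and 2, those terms sum to
$$
\sum_g\nu_g(m_g-\tilde m_g)+\tilde O(\eta)=-\frac12\Big(\sum_g(\tilde m_g-m_g)\Big)^2+\tilde O(\eta)=\tilde O(\eta).
$$
The left side of (13) sums to $\tilde O(\varepsilon/\eta^2)$. Hence the misplaced mass is $\tilde O(\eta\delta)$, which implies $\nu_g=\tilde O(\delta)$.

Substitute this back into (13). For large $C_3$, every misplaced action has regret at least $\eta n^{-C}$. The misplaced mass is therefore $\tilde O(\varepsilon/\eta)=\tilde O(\eta^3)$. Claims 1 and 2 follow. ∎

**Proof of Lemma 6.2.** We write $\star$ for explicit quantities of size $\tilde O(1)$ determined by the construction. They depend on neither the admissible pair nor the offsets.

*Step 1: continuation values.* For $a$ in tier $g$, (4) and Lemma 6.1 give
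$$
p_a-p=\eta W'[Q_g+\alpha_g(\mathbf 1_{a=+}-z_g)]+\tilde O(\eta^2).\tag{14}
$$
Terms containing $\alpha_g$ are omitted for cells without sites. Best actions in cell $g$ lie in tier $g$, so for $y$ in that cell,
$$
h(y)+\bar D/\Lambda=\eta W'\big[Q_gD_0(y)-\Theta_g+\alpha_g(D_0(y)-D_0(x_g))^+-\alpha_gz_gD_0(y)\big]+\tilde O(\eta^2).
$$
Only the last term in the bracket varies with the pair. Define
$$
I_i=\sum_{\text{sites }j}\alpha_jz_j\sum_{y\in\text{cell }j}\kappa(y-x_i)D_0(y).
$$
Then (6) yields
$$
D(x_i)=D_0(x_i)+\eta\star-\eta W'I_i+\tilde O(\eta^2).\tag{15}
$$

*Step 2: tier masses.* By (14), on the window,
$$
f(y)=\eta^2W'Q_{g(y)}\zeta_0(y)+\eta^2\tilde f(y)+\tilde O(\eta^3).
$$
We may take $|\tilde f(y)|\le W'\alpha_e\zeta_0(y)$ in the cell of relay $e$, and $\tilde f=0$ elsewhere. To justify the latter at a vertex site, note that its cell is a singleton. Lemma 6.1 and the definition of $z_i$ then give
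$$
\sum_{a\in\text{tier }i}\mu(x_i,a)(\mathbf 1_{a=+}-z_i)=\tilde O(\eta^3).
$$
By (7), the mass of any site's tier is
$$
\eta m_i\big(1+\eta\star+\eta E_i+\tilde O(\eta^2)\big),\qquad E_i=\frac1{m_i}\sum_{x\in\text{cell }i}\sum_y\kappa(x-y)\tilde f(y).
$$
The mass below that tier is $q+\eta\star+\tilde O(\eta^2)$. Substitution into (5) gives
$$
\frac{p_+-p_-}{\eta W'\alpha_i}=1+\eta\star+\eta E_i-\eta W'\lambda\alpha_iz_i+\tilde O(\eta\delta^3).\tag{16}
$$
Here the Taylor remainder is $\tilde O(\eta^2/\alpha_i)=\tilde O(\eta\delta^3)$, since $\alpha_i\ge c\delta^2$. Replacing $27-12s^2$ by $27$ costs another $\tilde O(\eta\delta^3)$.

Multiply (15) and (16), and subtract the cost difference. This gives
$$
F_i=F_i^0-\frac{\lambda\alpha_iz_iD_0(x_i)+I_i}{\bar D}+O(|E_i|)+\tilde O(\delta^3),\tag{17}
$$
where $F_i^0=\star-b_iD_0(x_i)/(W'\bar D)$. We can thus prescribe each $F_i^0=\tilde O(1)$ independently by choosing $b_i$. On all cells containing sites, $D_0/\bar D=1+o(1)$.

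*Step 3: relays.* Relay amplitudes $\alpha_e$ are $\tilde O(\delta^2)$. By (P), the only vertex in a relay's column is its source. With $k$ indexing the source's sites, choose $F_e^0$ so that
$$
F_e=-\delta\sum_kv_k\kappa(x_k-x_e)(z_k-\tau_e)+\tilde O(\delta^2).
$$
By (P) and Lemma 4.1, these values of $\kappa$ have magnitude at least $n^{-C}$. They are all positive if the source is above the relay, and all negative otherwise. This proves (10).

*Step 4: vertices.* At the $k$th site, the vertex's own contribution to (17) is
$$
-\delta\Big[\lambda v_kz_k+\sum_j\kappa(j-k)v_jz_j\Big].
$$
By (8), this is the first term of (11).

An incoming relay contributes $-\varsigma_e\delta^2\omega_{ek}z_e+o(\delta^2)$ to $-I_k/\bar D$, where
$$
\omega_{ek}=\frac{|\kappa(\varsigma_eH-k)|}{|\kappa(\varsigma_eH)|}.
$$
Lemma 4.1 bounds these ratios between positive constants $\omega$ and $C$. Also, $-\varsigma_ez_e$ differs from $\chi_e$ by a constant.

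Let $y$ be the point where this relay's cell meets the vertex's column. By (P), for large $C_2$,
$$
\zeta_0(y)=O(G(\varsigma_eH)+e^{-cR})=O(|\kappa(\varsigma_eH)|).
$$
Hence $\tilde f(y)=O(\delta^2)$, and its contribution to $E_k$ is $O(\delta^2e^{-cH})=o(\delta^2)$.

All other relay cells meeting the column are at distance at least $R/2$, with at most one per row. Their total contribution to $I_k/\bar D$ and $E_k$ is $O(\delta^2e^{CH-cR})=o(\delta^2)$, again for large $C_2$. Choosing $F_k^0$ to supply the remaining constant proves (11). ∎

## C. Hardness of MFE

**Proof of Theorem 5.3.**

*Size.* There are $O(n^2)$ actions and polynomially many states in the window. The tilts, costs and offsets are explicit sums with geometrically decaying tails. Every denominator in their definitions is at least inverse polynomial. By Lemma 4.4, we can compute the tilts, costs and entry masses to accuracy $\varepsilon^2$ in polynomial time. Replacing them by rationals changes the preceding estimates only within their error terms. Successive tiers need ratio $O(1/\varepsilon)$, so the coupons have polynomial bit length.

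*Every $\varepsilon$-MFE gives a solution.* If $|F_i|\ge c\delta^2$, the worse action of tier $i$ has regret at least $\eta^2\delta^4n^{-C}$ at $x_i$. Its mass there is $\tilde O(\eta\delta)$. By (9) and Lemma 6.1,
$$
F_i\ge c\delta^2\ \Rightarrow\ z_i=1-o(1),\qquad F_i\le-c\delta^2\ \Rightarrow\ z_i=o(1).\tag{18}
$$

The values $z_k$ at a vertex differ by less than $1/100$. Otherwise, (11) gives $F_k\ge c\delta$ at a site with smallest value, contradicting (18).

If some incoming signal is $1-o(1)$, apply (11) and (18) at a site with smallest value. All sites then have value $1-o(1)$. If all incoming signals are $o(1)$, use a site with largest value. All sites then have value $o(1)$.

Call an edge *settled* if $|\bar z_e-\tau_e|\ge1/20$. By (10), (18) and the choice of sides, its signal is within $o(1)$ of $\mathbf 1\{\bar z_e>\tau_e\}$. On edges into NAND roots, it is within $o(1)$ of the complement. Boolean values therefore propagate along tracks, and the first two circuit rules hold. Errors do not accumulate, because (18) is applied afresh at each site.

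The thresholds at a vertex are at least $1/4$ apart, so at most one outgoing edge is unsettled. After a settled edge within a track, every subsequent edge with source in that track is settled. Unsettled edges with sources in one track thus form a single path from its root. At most one of them enters a gate. This proves the third rule.

*Every Boolean solution gives an exact MFE.* At each vertex site, prescribe $+$ if the track's bit is $1$ and $-$ otherwise. At each relay site, prescribe the action whose signal is the source's bit, complemented on edges into NAND roots. At all other states, allow only best responses.

For each $\rho$, consider the stationary laws supported on these allowed pairs. They form a nonempty convex set, because (2) is linear in $\mu$. They are uniformly tight, because lifetimes are geometric. Regrets are continuous in $\rho$ by Lemma 4.2. The correspondence taking $\rho$ to their action marginals therefore has closed graph, and Kakutani's theorem gives a fixed point.

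This fixed point is admissible, since every pair in its support is either correctly placed or has zero regret. By Lemma 6.1 and (9), relay values are within $o(1)$ of their prescriptions. Vertex values are within $\tilde O(\eta^2)$, since their cells are singletons. The first term of (11) is thus $o(\delta^2)$.

Equations (10) and (11) now show that every prescribed action beats the other action of its tier. By Lemma 6.1 it is a best response. The fixed point is an exact MFE with the required decoding. ∎

**Proof of Theorem 5.1.** Part 1 follows from Theorem 5.3.

For part 2, take a 3-CNF formula. Build NOT, AND and OR from NAND gates in the usual way. For each variable, create gates $Y=\mathrm{COPY}(Y)$ and $Z=\mathrm{COPY}(Y)$. Represent its two literals by $Y\wedge Z$ and $\neg Y\wedge\neg Z$, and evaluate the formula on these gates.

In any solution, at least one of $Y,Z$ is Boolean, so at least one of the two literal gates is $0$. Choose a truth assignment under which every false literal has gate value $0$. If the formula is unsatisfiable, this assignment falsifies a clause, and the output gate must be $0$. If it is satisfiable, there is a Boolean solution with output $1$.

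Let $o$ be a site of the output root. Put $\pi_a=1$ for its action $+$ and all higher actions, and $\pi_a=0$ otherwise. By Lemma 6.1, every $\varepsilon$-MFE saves
$$
1-q-\eta\sum_{g\le o}m_g+\eta m_oz_o+\tilde O(\eta^2).
$$
For a satisfiable formula, some exact MFE has $z_o\ge7/8$. For an unsatisfiable formula, every $\varepsilon$-MFE has $z_o\le1/8$. Choose a rational $S$ within $\varepsilon$ of the leading expression at $z_o=1/2$.

For part 3, a circuit of $n$ self-copying gates has $2^n$ Boolean solutions and uses $O(n^2)$ actions. Finally, a gate $Y=\mathrm{NAND}(Y,Y)$ must decode to $\bot$. Its root values differ by less than $1/100$, so they all lie in $(1/10,9/10)$. Almost all mass in each corresponding tier belongs to one state. The policy must randomize there. ∎

## D. Approximation of MFE

**Proof of Theorem 5.2.** Discard actions whose cost exceeds the uniform bound on $D$. They are never optimal, and the remaining regrets are bounded. Let $t$ be a sufficiently small number of order $\varepsilon$, with $1/t$ an integer.

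We first construct a polyhedral seminorm $\|\cdot\|_*$ satisfying
$$
\max_a|p_{\rho,a}-p_{\rho',a}|=O(\|\rho-\rho'\|_*+t),\tag{19}
$$
together with a list of candidates that approximates every distribution within $t$ in this seminorm. There are two choices.

*Cumulative sums.* Take the largest absolute partial sum. Since $U^{r_b/r_a}$ is monotone in $b$ and lies in $[0,1]$, summation by parts in (3) gives (19). The candidates are the at most $A^{1/t}$ distributions whose masses are multiples of $t$.

*Moments.* Group the coupons into intervals $(\bar r/2,\bar r]$, with $\bar r=r_A,r_A/2,\dots$. For each nonempty group and $0\le j\le\lceil\log_2(1/t)\rceil$, take the moment $\sum_a\rho_a(1-r_a/\bar r)^j$ over that group. Let $\|\cdot\|_*$ be the $\ell_1$ norm of this vector. For $T\ge0$,
$$
e^{-rT}=\sum_{j\ge0}e^{-\bar rT}\frac{(\bar rT)^j}{j!}(1-r/\bar r)^j.
$$
The omitted terms total at most $t$, so (3) again gives (19).

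There are $k=O(\log(2r_A/r_1)\log(1/t))$ moments, and also $k=O(A\log(1/t))$. By Carathéodory's theorem, they can be matched using at most $k+1$ actions. Round the masses to multiples of $t/(k+1)^2$, preserving their sum. This yields $(A/t)^{O(k)}$ candidates.

*The linear program.* For each candidate $\hat\rho$, retain the states reachable from the support of $\Psi$ in $\lceil\log t/\log\beta\rceil$ steps. The probabilities (3) are computable in polynomial time because $M$ is fixed. Starting from $u/(1-\beta)$, value iteration computes the retained regrets to accuracy $t$ in $O(\log(1/t))$ rounds.

Maximize savings over probability laws $\mu$ on the retained state-action pairs, subject to three polyhedral constraints:

- The $\ell_1$ residual of (2), evaluated at $\hat\rho$, is at most $Ct$.
- The mean computed regret is at most $Ct$.
- $\|\mu_{\mathcal A}-\hat\rho\|_*\le Ct$.

Return the action marginal $\rho$ of the best feasible solution over all candidates.

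Take any exact MFE. Truncating and renormalizing its stationary law changes that law by $O(t)$. By (19) and Lemma 4.2, the result is feasible for a nearby candidate when $C$ is large. The returned savings are therefore at least the MFE's savings, less $O(t)$.

Conversely, take the returned $\mu$ and use its conditional action distributions as a policy, choosing action $1$ where it has no mass. By (19), its residual in (2) under $\rho$ is $O(t)$. For a fixed policy, (2) is a $\beta$-contraction in $\ell_1$, so the true stationary law is within $O(t)$ of $\mu$. Bounded regrets and Lemma 4.2 show that $\rho$ is an $O(t)$-MFE. Our choice of $t$ completes the proof. ∎

## References

M. Bichler, A. Ghosh, and R. Sahitaj. 2026. Computing equilibria in discrete Tullock contests. arXiv:2612.35232.

C. Daskalakis and C. H. Papadimitriou. 2015. Approximate Nash equilibria in anonymous games. *Journal of Economic Theory* 156, 207–245.

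A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. 2022. Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149.

I. Gilboa and E. Zemel. 1989. Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior* 1, 80–93.

L. A. Goldberg, P. W. Goldberg, P. Krysta, and C. Ventre. 2013. Ranking games that have competitiveness-based strategies. arXiv:1301.5844.

J. Li, B. Xia, X. Geng, H. Ming, S. Shakkottai, V. Subramanian, and L. Xie. 2015. Mean field games in nudge systems for societal networks. arXiv:1503.02951.

B. Light. 2025. Computing and learning stationary mean field equilibria with low-dimensional interactions: Algorithms and applications. arXiv:2502.12024.

B. Yardim, A. Goldman, and N. He. 2024. When is mean-field reinforcement learning tractable and relevant? In *Proceedings of AAMAS*. arXiv:2402.05757.
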